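# Two-sided eigenvalue bounds for gradient increments of a one-parametric class of merit functions on symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Pan proved that the Kanzow–Kleinmichel merit function $\psi_\tau$, $0<\tau<4$, has an $O(1+\tau^{-1})$-Lipschitz gradient on the second-order cone. We bound every eigenvalue of a gradient increment in terms of the eigenvalues of the step. The bound holds on the spectral unit ball of any Euclidean Jordan algebra, with absolute constants. For steps of spectral radius at most one, real symmetric matrices of large order attain it up to two absolute constants, a factor and a decay rate, provided that $\tau\ge1$ or the bound is $O(\sqrt\tau)$. A limiting case is global Lipschitz continuity with constant $O(\tau^{-1/2})$. The full estimate gives two further worst-case laws on the unit ball. A step of rank $m$ produces $\Theta(m\log^2(1/\epsilon))$ eigenvalues of modulus above $\epsilon$, for $\epsilon\le c\sqrt\tau$. The modulus of continuity in the spectral radius is $\Theta(\tau^{-1/2}\delta\log(2+\log(1/\delta)))$, for $\delta\le\min\{1,\tau^2\}$.

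**Keywords:** symmetric cone; merit function; Lipschitz continuity; eigenvalue decay; numerical rank

**AMS Subject Classifications:** 15A42; 17C20; 47A55; 90C33

## 1. Introduction

Merit functions turn complementarity problems into minimization problems, and the analysis of descent methods then depends on how their gradients respond to a step. Let $V$ be a Euclidean Jordan algebra with product $\circ$, unit $\mathbf e$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and cone of squares $\mathcal K$. For $\tau\in(0,4)$ put

$$\psi_\tau(x,y):=\tfrac12\big\|[(x-y)^2+\tau\,x\circ y]^{1/2}-(x+y)\big\|^2 . \tag{1}$$

This function vanishes exactly when $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. Kanzow and Kleinmichel [10] introduced the family for the nonnegative orthant. The value $\tau=2$ gives the Fischer–Burmeister merit function.

Lipschitz continuity of $\nabla\psi_2$ is due to Sim, Sun and Ralph [14] for symmetric matrices, to Chen, Sun and Sun [6] for the second-order cone, and to Kong, Tunçel and Xiu [11] for general $V$. Chen and Pan [5, Theorem 3.1 and Corollary 3.1] treated every $\tau$ on the second-order cone and obtained the constant $O(1+\tau^{-1})$. Pan and Chen [13] extended Lipschitz continuity of $\nabla\psi_\tau$ to all symmetric cones.

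These results bound a norm of the increment

$$\Gamma:=\nabla_x\psi_\tau(x,y)-\nabla_x\psi_\tau(x',y').$$

Our aim is to estimate each of its eigenvalues. Since $\psi_\tau$ is symmetric, all statements also apply to $\nabla_y\psi_\tau$.

Let $\sigma_1(x)\ge\sigma_2(x)\ge\cdots$ be the moduli of the eigenvalues of $x$, followed by zeros. The *unit ball* will mean $\{x:\sigma_1(x)\le1\}$. For a nonincreasing nonnegative sequence $s=(s_j)_{j\ge1}$, define

$$\omega_k(\tau,s):=\sup\sigma_k(\Gamma).$$

The supremum runs over all $V$ and all $x,y,x',y'$ in the unit ball with $\sigma(x-x')\le s$ and $\sigma(y-y')\le s$ termwise. Write $\bar s_j:=(s_1\cdots s_j)^{1/j}$. For $\gamma>0$ and $\Lambda\ge1$ set

$$H_k^{\gamma,\Lambda}(s):=\frac1k\sum_{j\le k}\bar s_j\exp\Big(-\frac{\gamma k}{j\Lambda}\Big),\qquad T_k^\Lambda(s):=\sum_{k<j\le k\Lambda}\frac{s_j}{j},$$

$$M_k^\gamma(s):=\inf_{\Lambda\ge1}\big\{H_k^{\gamma,\Lambda}(s)+T_k^\Lambda(s)+e^{-\Lambda}\big\}.$$

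Theorems 3.1 and 3.2 provide absolute constants $c,C,\gamma_0,\gamma_1>0$ such that

$$\frac{c}{\sqrt\tau}\min\{M_k^{\gamma_1}(s),\tau\}\ \le\ \omega_k(\tau,s)\ \le\ \frac{C}{\sqrt\tau}M_k^{\gamma_0}(s). \tag{2}$$

The lower bound assumes $s_1\le1$. In that case $M_k^{\gamma_1}(s)\le2$, so the minimum can be dropped for $\tau\ge1$. For small $\tau$, we claim the optimal dependence on $\tau$ only when $M_k^{\gamma_1}(s)=O(\tau)$.

Letting $\Lambda\to\infty$ recovers the theorem of [5] on every symmetric cone, with $\tau^{-1/2}$ in place of $1+\tau^{-1}$. The main content of (2) lies at finite $\Lambda$ and concerns algebras of large rank. For example, a rank-one step in the unit ball gives $\sigma_k(\Gamma)\le C\tau^{-1/2}e^{-c\sqrt k}$. Lipschitz inequalities in symmetric norms of the eigenvalues cannot force decay faster than $1/k$, because $k$ entries equal to $1/k$ are majorized by $(1,0,\dots,0)$.

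The closest results of this type concern functions of one matrix. For the absolute value, Caspers, Potapov, Sukochev and Zanin [4] proved a weak type estimate, and Aleksandrov and Peller [1] found the sharp double logarithmic modulus of continuity. Sukochev, Tulenov and Zanin [15] obtained optimal bounds for triangular truncation through the Calderón operator, of which $H+T$ is a damped and truncated version. Low-rank updates of matrix functions are studied in [2].

We use one multiplier estimate from each of [1] and [4], a duality argument as in [15], and smoothing as in [5]. Our low-rank approximations adapt the rational technique for Sylvester equations (see Beckermann and Townsend [3]), with geometrically spaced poles as in Newman [12]. The additional difficulty is that $\nabla\psi_\tau$ has two noncommuting arguments and its derivative contains two nested Lyapunov equations. Applying the known estimates twice loses logarithmic factors. Identity (6) and the rank count in Lemma 2.4 avoid this loss.

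Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. For a matrix $X$, $\sigma(X)$ is its sequence of singular values, followed by zeros. We write $\|X\|_p$ for the $\ell_p$ norm of $\sigma(X)$, and likewise in $V$. A *contraction* is a matrix with $\|X\|_\infty\le1$. The rank of an element of $V$ is its number of nonzero eigenvalues, and $\odot$ is the entrywise product.

## 2. Preliminaries

Let $L_xy:=x\circ y$. The following facts can be found in [7].

**Property 2.1.**

(a) *If $x$ has eigenvalues $\lambda_i$, then the self-adjoint operator $L_x$ acts as $(\lambda_i+\lambda_j)/2$ on the Peirce space $V_{ij}$ of a Jordan frame of $x$.*

(b) *$V$ is an orthogonal sum of simple ideals. Those of rank at least four are algebras of real, complex or quaternionic Hermitian matrices.*

We use standard singular value inequalities [9, Chapter 3], including

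$$\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\qquad \sigma_{i+j-1}(XY)\le\sigma_i(X)\sigma_j(Y). \tag{3}$$

We also use Carleman's inequality $\sum_{j\le k}\bar s_j\le e\sum_{j\le k}s_j$, see [8]. When $s$ and $\Lambda$ are fixed, we abbreviate $S_k^\gamma:=H_k^{\gamma,\Lambda}(s)+T_k^\Lambda(s)$.

Five lemmas are needed. The first concerns sequences, the next three concern Lyapunov operators, and the last supplies the matrices for the lower bound.

**Lemma 2.1.** *Let $0<\gamma\le1$, and let $k,L$ be positive integers.*

(a) *$s_k\le2e^2S_k^\gamma$ and $S^\gamma_{\lceil k/L\rceil}\le eL\,S_k^{\gamma/L}$.*

(b) *For every $K>0$ there are integers $d_1,\dots,d_k\ge0$ such that*

$$\sum_{j\le k}d_j\le K,\qquad \sum_{j\le k}s_je^{-d_j}\le C\sum_{j\le k}\bar s_je^{-K/(4j)}.$$

*Proof.* (a) For the first inequality, retain the terms $k/2\le j\le k$ of $H_k^{\gamma,\Lambda}$. For the second, put $k'=\lceil k/L\rceil$ and compare terms with the same index $j$. If $j\le k'$, use $k'\ge k/L$. If $k'<j\le k$, use $s_j/j\le L\bar s_j/k$ and $\gamma k/(Lj\Lambda)\le1$. The terms with $j>k$ already occur in $T_k^\Lambda$.

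(b) We may assume $s_1>0$. Let $\lambda=\max_{j\le k}\bar s_je^{-K/j}$, attained at $J$, and let $d_j=\lfloor\log\max\{1,s_j/\lambda\}\rfloor$. The indices $j\le k$ with $s_j>\lambda$ form an initial segment $1,\dots,J'$. Hence $\sum d_j\le J'\log(\bar s_{J'}/\lambda)\le K$.

Since $s_je^{-d_j}\le\min\{s_j,e\lambda\}$,

$$\sum_{j\le k}s_je^{-d_j}\le eK\lambda+\sum_{K<j\le k}s_j .$$

For $j>K$ we have $s_j\le e^{1/4}\bar s_je^{-K/(4j)}$. Finally,

$$\sum_{J/2\le j\le J}\bar s_je^{-K/(4j)}\ge\frac J2\bar s_Je^{-K/(2J)}=\frac J2\lambda e^{K/(2J)}\ge\frac{K\lambda}4 .\qquad\square$$

For the next three lemmas, let $a,b,z$ be complex Hermitian matrices with $z\succ0$ and $a^2+b^2\preceq z^2$. We let $L_pX=(pX+Xp)/2$ act on all complex matrices and put $u:=L_z^{-1}a$. In an orthonormal basis with $z=\operatorname{diag}(z_i)$, define

$$(\mathcal RX)_{ij}=\frac{z_i}{z_i+z_j}X_{ij},\qquad(\mathcal GX)_{ij}=\frac{2\sqrt{z_iz_j}}{z_i+z_j}X_{ij},\qquad\mathcal U=\mathcal RL_u(\mathcal I-\mathcal R),$$

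where $\mathcal I$ is the identity map. The multiplier of $\mathcal G$ is a rescaled Cauchy matrix, so it is positive semidefinite, and its diagonal entries are one. By Schur's theorem [9, Chapter 5] and duality, $\mathcal G$ increases neither $\|\cdot\|_\infty$ nor $\|\cdot\|_1$.

**Lemma 2.2.** *For every matrix $X$ and every $k\ge1$:*

(a) *$\sigma_k(\mathcal RX)\le C\|X\|_1/k$;*

(b) *$\sigma_k(\mathcal RX)\le\sigma_1(X)+C\sum_{j>k}\sigma_j(X)/j$;*

(c) *if the spectrum of $z$ lies in $[e^{-\Lambda},3]$ with $\Lambda\ge1$, then $\|\mathcal RX\|_\infty\le C\log(2\Lambda)\|X\|_\infty$.*

*Proof.* The map $\mathcal D=2\mathcal R-\mathcal I$ has multiplier $(z_i-z_j)/(z_i+z_j)$. By [4, Lemma 3.2], $k\sigma_k(\mathcal DX)\le(80e/\pi)\|X\|_1$. By [1, Theorem 4.2], $\|\mathcal DX\|_\infty\le4\log(1+l)\|X\|_\infty$ when all $\log z_i$ lie in an interval of length $l$. These two results give (a) and (c).

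For (b), we may assume that $k$ does not exceed the order of $X$. Take a partial isometry $P$ of rank $k$ with $\operatorname{tr}(P^*\mathcal RX)=\sum_{j\le k}\sigma_j(\mathcal RX)$. As $\mathcal R$ is self-adjoint, von Neumann's trace inequality yields

$$k\sigma_k(\mathcal RX)\le\sum_j\sigma_j(\mathcal RP)\sigma_j(X).$$

Now $\sum_{j\le k}\sigma_j(\mathcal RP)\le\sqrt k\,\|\mathcal RP\|_2\le k$, and $\sigma_j(\mathcal RP)\le Ck/j$ by (a). $\square$

**Lemma 2.3.** *For $p\in\{a,b\}$, the matrices $E_p:=pz^{-1}$ and $u$ are contractions, and*

$$L_z^{-1}L_pX=XE_p+\mathcal R(E_p^*X-XE_p), \tag{4}$$

$$L_pL_z^{-1}X=XE_p^*+E_p(\mathcal RX)-(\mathcal RX)E_p^*, \tag{5}$$

$$\mathcal UX=\tfrac18\,\mathcal G\big((\mathcal GE_a)(\mathcal GX)+(\mathcal GX)(\mathcal GE_a)\big). \tag{6}$$

*In particular, $\mathcal U$ has norm at most $1/4$ for both $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Moreover, $\|L_z^{-1}X\|_\infty\le\|z^{-1}\|_\infty\|X\|_\infty$.*

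*Proof.* We have $E_p^*E_p=z^{-1}p^2z^{-1}\preceq I$. The formula $L_z^{-1}X=\mathcal G(z^{-1/2}Xz^{-1/2})$ gives the last assertion. It also gives $\|u\|_\infty\le1$, because the Hermitian matrix $z^{-1/2}az^{-1/2}$ is similar to $E_a$. Identities (4) and (5) follow from $p=E_pz=zE_p^*$.

To prove (6), insert $u_{il}=2z_l(E_a)_{il}/(z_i+z_l)$ into the definition of $\mathcal U$. This gives

$$(\mathcal UX)_{ij}=\sum_l\frac{z_iz_jz_l}{(z_i+z_j)(z_i+z_l)(z_l+z_j)}\big((E_a)_{il}X_{lj}+X_{il}(E_a)_{lj}\big).$$

The fraction is one eighth of the product of the multipliers of $\mathcal G$ at $(i,j)$, $(i,l)$ and $(l,j)$. $\square$

Given $s$ and $\Lambda$, call a matrix $Y$ *controlled* if $\sigma_k(Y)\le CS_k^\gamma$ for all $k$, with absolute constants $C$ and $\gamma\in(0,1]$. Multiplication by contractions and passage to submatrices preserve this property. By (3) and Lemma 2.1(a), so does summation of an absolutely bounded number of terms.

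**Lemma 2.4.** *If the spectrum of $z$ lies in $[e^{-\Lambda},3]$ and $\sigma(X)\le s$, then $X$, $\mathcal RX$ and $\mathcal UX$ are controlled.*

*Proof.* For $X$ this is Lemma 2.1(a). Let $\mathcal T\in\{\mathcal R,\mathcal U\}$ and fix $k$. Write the singular value decomposition as $X=\sum_jX_j$, with $\operatorname{rank}X_j\le1$ and $\|X_j\|_1\le s_j$. Split $X=X'+X''+X'''$ according to the ranges $j\le k$, $k<j\le k\Lambda$ and $j>k\Lambda$.

*Step 1: the last two parts.* We claim that

$$\sigma_k(\mathcal TX'')+\|\mathcal TX'''\|_\infty\le C\big(s_k+T_k^\Lambda(s)\big). \tag{7}$$

For $\mathcal U$ this follows from Lemma 2.3. For $\mathcal R$, the first term is bounded by Lemma 2.2(b). By Lemma 2.2(c), the second is at most $Cs_{\lfloor k\Lambda\rfloor+1}\log(2\Lambda)$. This suffices because $\sum_{k\le j\le k\Lambda}1/j\ge\log\Lambda$.

*Step 2: a rank count.* Put

$$B(\lambda)=\prod_{l=-1}^{\lceil\Lambda\rceil}\frac{\lambda-e^{-l}}{\lambda+e^{-l}} .$$

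Its degree $D$ is at most $4\Lambda$. At each point of $[e^{-\Lambda},3]$, all factors have modulus at most one and some factor has modulus at most $\tanh(1/4)$. Thus $\|B(z)\|_\infty\le e^{-1}$.

For an integer $d\ge0$, let $\mathcal B_dY=B(z)^dYB(z)^d$, and let $q$ be the denominator of $B^d$. The map $\mathcal B_d$ commutes with $\mathcal R$. Since $B(-\lambda)B(\lambda)=1$, the polynomial $q(\mu)q(\lambda)\big(1-B(\mu)^dB(\lambda)^d\big)$ is divisible by $\mu+\lambda$. Therefore both $\mathcal R(\mathcal I-\mathcal B_d)$ and $(\mathcal I-\mathcal R)(\mathcal I-\mathcal B_d)$ have the form

$$Y\mapsto\sum_{i,j=0}^{dD}c_{ij}\,z^iq(z)^{-1}\,Y\,z^jq(z)^{-1}.$$

Let $Y=vw^*$. Then $\mathcal R(\mathcal I-\mathcal B_d)Y$ has rank at most $dD+1$.

The matrix $(\mathcal I-\mathcal B_d)\mathcal U(\mathcal I-\mathcal B_d)Y$ has two parts, coming from left and right multiplication by $u$. The rows of the first lie in the span of $w^*z^jq(z)^{-2}$, $0\le j\le2dD$. The columns of the second lie in the span of $z^iq(z)^{-2}v$, $0\le i\le2dD$. Its rank is thus at most $4dD+2$.

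Both matrices vanish for $d=0$. Hence both have rank at most $24d\Lambda$ for every $d\ge0$.

*Step 3: the first part.* Choose $d_j$ by Lemma 2.1(b) with $K=k/(48\Lambda)$. Set

$$F=\sum_{j\le k}\mathcal R(\mathcal I-\mathcal B_{d_j})X_j\quad\text{or}\quad F=\sum_{j\le k}(\mathcal I-\mathcal B_{d_j})\mathcal U(\mathcal I-\mathcal B_{d_j})X_j,$$

according as $\mathcal T=\mathcal R$ or $\mathcal T=\mathcal U$. Then $\operatorname{rank}F\le k/2$, so $\sigma_k(F)=0$.

In the first case $\mathcal TX'-F=\mathcal R(\sum_{j\le k}\mathcal B_{d_j}X_j)$, to which Lemma 2.2(a) applies. In the second, Lemma 2.3 gives $\|\mathcal TX'-F\|_1\le\sum_{j\le k}s_je^{-d_j}$. In either case,

$$\sigma_k(\mathcal TX'-F)\le\frac Ck\sum_{j\le k}s_je^{-d_j}\le CH_k^{1/192,\Lambda}(s).$$

With (3), (7) and Lemma 2.1(a), this gives $\sigma_{3k-2}(\mathcal TX)\le CS_k^{1/192}$. Replace $k$ by $\lceil k/3\rceil$ and use Lemma 2.1(a) once more. $\square$

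**Lemma 2.5.** *Let $\theta(v)=(1+e^{-v})^{-1}$ and $w=\theta+\eta\,\theta(1-\theta)$, where $\eta\in\mathbb R$. For $n\ge1$ and $\ell>0$, define*

$$W_n=\Big[w\big((j-i-\tfrac12)\ell/n\big)\Big]_{0\le i\le n,\ 1\le j\le n}.$$

*Then*

$$\sigma_i(W_n)\ge\frac{n+1}{8i}\,e^{-\pi^2n/\ell}\qquad(1\le i\le n).$$

*Proof.* Put $\varrho=\ell/n$. Let $D$ be the $n\times(n+1)$ matrix with $(Dv)_i=v_{i-1}-v_i$, and let $A=DW_n$. The function $\theta(1-\theta)$ is even, so its contribution to $A$ is skew-symmetric. The symmetric part of $A$ is therefore the Toeplitz matrix $[\varphi((j-i)\varrho)]$, where $\varphi(v)=\theta(v+\varrho/2)-\theta(v-\varrho/2)$.

The logistic density $\theta'$ has Fourier transform $\pi\xi/\sinh(\pi\xi)$. Thus $\varphi$ has Fourier transform $2\pi\sin(\varrho\xi/2)/\sinh(\pi\xi)$. By Poisson summation, the even symbol of the Toeplitz matrix equals, for $0<\vartheta\le\pi$,

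$$\frac{2\pi}{\varrho}\sin\frac\vartheta2\ \sum_{l\in\mathbb Z}\frac{(-1)^l}{\sinh(\pi(\vartheta+2\pi l)/\varrho)} .$$

The terms with $l\ge0$ form an alternating series with decreasing moduli and a positive first term. The same holds for the terms with $l\le-1$. So the sum is at least the sum of its terms with $l=0,1$. With $\xi=\pi\vartheta/\varrho$, the latter is at least $1/\sinh\xi-1/\sinh3\xi\ge2/(3\sinh\xi)$.

Since $\sin(\vartheta/2)\ge\vartheta/\pi$, the symbol is at least

$$\frac4{3\pi}\frac{\xi}{\sinh\xi}\ge\frac4{3\pi}e^{-\pi^2/\varrho}.$$

The right side therefore bounds $\sigma_n(A)$ from below. Finally, $\sigma_{n+1-i}(D)=2\sin\frac{\pi i}{2n+2}\le\frac{\pi i}{n+1}$, and (3) gives $\sigma_n(A)\le\sigma_{n+1-i}(D)\sigma_i(W_n)$. The claim follows from $4/(3\pi^2)>1/8$. $\square$

## 3. Main results

We first separate the parameter from the nonlinear part of $\psi_\tau$. Let

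$$\alpha=\tfrac12\sqrt\tau,\qquad\beta=\tfrac12\sqrt{4-\tau},\qquad a=\alpha(x+y),\qquad b=\beta(x-y).$$

Then $\alpha^2+\beta^2=1$ and $(x-y)^2+\tau\,x\circ y=a^2+b^2$. Expanding (1) gives

$$\psi_\tau(x,y)=\|x\|^2+\|y\|^2+\tfrac\tau2\langle x,y\rangle-\alpha^{-1}f_0(a,b),$$

where, for $t\ge0$,

$$f_t(a,b):=\langle a,z\rangle,\qquad z:=(a^2+b^2+t^2\mathbf e)^{1/2}.$$

Wherever $z$ is invertible, in particular for $t>0$, these functions are smooth. With $u=L_z^{-1}a$, differentiation of $z^2=a^2+b^2+t^2\mathbf e$ gives

$$\nabla_af_t=z+a\circ u,\qquad\nabla_bf_t=b\circ u. \tag{8}$$

Using also $z\circ u=a$, we find along a direction $(\dot a,\dot b,\dot t)$, for $p\in\{a,b\}$,

$$\dot z=L_z^{-1}(L_a\dot a+L_b\dot b+t\dot t\,\mathbf e),\qquad(p\circ u)^{\textstyle\cdot}=L_u\dot p+L_pL_z^{-1}(\dot a-L_u\dot z). \tag{9}$$

The qualitative part of the next lemma is known [11, 13]. We need a constant that depends only on the rank.

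**Lemma 3.1.** *The function $f_0$ is continuously differentiable, and $\nabla f_t\to\nabla f_0$ uniformly as $t\downarrow0$. The gradient $\nabla f_0$ is Lipschitz continuous with a constant depending only on the rank $r$ of $V$. For $t\ge0$, the maps $\nabla_af_t$ and $\nabla_bf_t$ commute with unital Jordan homomorphisms.*

*Proof.* Let $t>0$ and $p\in\{a,b,t\mathbf e\}$. Property 2.1(a) gives $L_p^2\preceq L_{p^2}\preceq L_{z^2}\preceq2L_z^2$. Hence $L_pL_z^{-1}$ and its adjoint have Euclidean operator norm at most $\sqrt2$. Also $\|L_u\|\le\|u\|=\|L_z^{-1}L_a\mathbf e\|\le\sqrt{2r}$.

By (9), the derivative of $(a,b,t)\mapsto\nabla f_t(a,b)$ is bounded on $V\times V\times(0,\infty)$ in terms of $r$ alone. The gradients thus converge uniformly to a Lipschitz map. This map is $\nabla f_0$, because $f_t\to f_0$ pointwise. The last assertion follows from (8) for $t>0$, and from the limit for $t=0$. $\square$

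Consequently $\nabla_x\psi_\tau=G_0$, where

$$G_t(x,y):=2x+\tfrac\tau2y-\nabla_af_t(a,b)-\tfrac\beta\alpha\nabla_bf_t(a,b). \tag{10}$$

For matrices, the smoothing error is independent of the order.

**Lemma 3.2.** *For complex Hermitian matrices, $\|G_t(x,y)-G_0(x,y)\|_\infty\le6t/\alpha$.*

*Proof.* Take $(\dot a,\dot b,\dot t)=(0,0,1)$ in (9). Then $\dot z=tz^{-1}$ is a contraction commuting with $z$. So $(\mathcal I-\mathcal R)\dot z=\dot z/2$, and $\mathcal RL_u\dot z=2\,\mathcal U\dot z$ has norm at most $1/2$. By (5), $\|L_pL_z^{-1}L_u\dot z\|_\infty\le2$. Each map in (8) thus has a $t$-derivative of norm at most $3$. Integrate and use (10). $\square$

**Lemma 3.3.** *Let $x,y,x',y'$ be Hermitian contractions such that $\sigma_j(x-x')$ and $\sigma_j(y-y')$ are at most $s_{\lceil j/2\rceil}$ for all $j$. Let $\Lambda\ge1$ and $t=e^{-\Lambda}$. Then $\alpha\big(G_t(x,y)-G_t(x',y')\big)$ is controlled.*

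*Proof.* Let $\Phi$ be either map in (8), and let $a',b'$ correspond to $x',y'$. We use the standard passage from differences to commutators. Put

$$\hat a=a\oplus a',\qquad\hat b=b\oplus b',\qquad J=\begin{pmatrix}0&-I\\ I&0\end{pmatrix}.$$

The map $\Phi$ respects direct sums and conjugation by the unitary matrices $e^{\vartheta J}$. Differentiating at $\vartheta=0$ shows that $\Phi(a,b)-\Phi(a',b')$ is an off-diagonal block of the derivative of $\Phi$ at $(\hat a,\hat b)$ in the direction

$$\dot a=\begin{pmatrix}0&a-a'\\a-a'&0\end{pmatrix},\qquad\dot b=\begin{pmatrix}0&b-b'\\b-b'&0\end{pmatrix}.$$

At $(\hat a,\hat b)$ the spectrum of $z$ lies in $[e^{-\Lambda},3]$.

By (9), this derivative is a sum of terms obtained by applying

$$L_u,\qquad L_z^{-1}L_p,\qquad L_pL_z^{-1},\qquad-(L_pL_z^{-1})L_u(L_z^{-1}L_{p'})\qquad(p,p'\in\{\hat a,\hat b\})$$

to $\dot a$ or $\dot b$. Substitute (4) and (5). Two factors $\mathcal R$ can occur only in the combination $\mathcal RL_u\mathcal R$, which equals $\mathcal RL_u-\mathcal U$. Hence the derivative is a sum of an absolutely bounded number of terms

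$$E_1\,\mathcal T(E_2XE_3)\,E_4,\qquad\mathcal T\in\{\mathcal I,\mathcal R,\mathcal U\},\quad X\in\{\dot a,\dot b\},$$

where the $E_i$ are contractions.

Separating the odd and even terms of a singular value decomposition writes each of $x-x'$ and $y-y'$ as a sum of two matrices with $\sigma\le s$. Thus each of $\dot a,\dot b$ is a sum of eight such matrices. By Lemma 2.4, the derivative is controlled, and so is its block $\Phi(a,b)-\Phi(a',b')$. The matrices $x-x'$ and $y-y'$ are controlled too. Now apply (10). $\square$

The last lemma computes the increment near suitable diagonal points.

**Lemma 3.4.** *Partition $\{1,\dots,N\}$ into $I_1$ and $I_2$. Let $\ell>0$ and $\zeta_i\in[e^{-\ell}/2,1/2]$. Define diagonal matrices $x,y$ by*

$$x_i=y_i=-\zeta_i/2\quad(i\in I_1),\qquad x_j=\alpha\zeta_j,\quad y_j=0\quad(j\in I_2).$$

*Let $h$ be real symmetric with $\|h\|_\infty\le\alpha e^{-\ell}/4$. Then the $I_1\times I_2$ block of $G_0(x+h,y)-G_0(x,y)$ equals*

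$$\frac{(1+\alpha)^3}{2\alpha}\Big[\Big(\theta_{ij}+\frac{1-\alpha}{1+\alpha}\theta_{ij}(1-\theta_{ij})\Big)h_{ij}\Big]+E,\qquad\theta_{ij}=\frac{\zeta_i}{\zeta_i+\zeta_j},$$

*where $\|E\|_\infty\le Ce^{4\ell}\|h\|_\infty^2/\alpha^2$.*

*Proof.* With $g=\alpha a+\beta b$ we have $G_0=2x+\frac\tau2y-z-\alpha^{-1}g\circ u$. The direction $h$ gives $\dot a=\alpha h$, $\dot b=\beta h$ and $\dot g=h$. By (9), at a diagonal point with $z$ invertible the derivative multiplies $h_{ij}$ by

$$2(1-v_{ij})-\frac{u_i+u_j}{2\alpha}(1-v_{ij}^2),\qquad v_{ij}=\frac{g_i+g_j}{z_i+z_j}. \tag{11}$$

Here $z=\alpha\operatorname{diag}(\zeta_i)$. On $I_1$ we have $(g_i,u_i)=(-\alpha z_i,-1)$, and on $I_2$ we have $(g_j,u_j)=(z_j,\alpha)$. So $1-v_{ij}=(1+\alpha)\theta_{ij}$ on $I_1\times I_2$, and (11) becomes the stated multiplier.

By homogeneity, the nonlinear part of $G_0$ is $-(\alpha\nabla_af_0+\beta\nabla_bf_0)(a/\alpha,b/\alpha)$. We work in these rescaled arguments. They move for time $\|h\|_\infty/\alpha\le\mu:=e^{-\ell}/4$ in a direction whose block column $\binom{\dot a}{\dot b}$ has norm one.

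The eigenvalues of $z$ are the singular values of $\binom ab$, and initially they are the $\zeta_i$. Thus $a,b$ remain contractions and $z\succeq\mu I$ along the segment. Lemma 2.3 gives, successively and in the norm $\|\cdot\|_\infty$,

$$\dot z=O(\mu^{-1}),\qquad\dot u=L_z^{-1}(\dot a-u\circ\dot z)=O(\mu^{-2}),$$

$$\ddot z=L_z^{-1}(\dot a^2+\dot b^2-\dot z^2)=O(\mu^{-3}),\qquad\ddot u=-L_z^{-1}(2\dot u\circ\dot z+u\circ\ddot z)=O(\mu^{-4}).$$

The second derivatives of the maps (8) are therefore at most $C\mu^{-4}$, and Taylor's formula bounds $E$. $\square$

**Theorem 3.1.** *There are absolute constants $C>0$ and $\gamma_0\in(0,1]$ with the following property. Let $V$ be a Euclidean Jordan algebra, $\tau\in(0,4)$, and $s$ a nonincreasing nonnegative sequence. If $x,y,x',y'$ lie in the unit ball of $V$, $\sigma(x-x')\le s$ and $\sigma(y-y')\le s$, then for all $k\ge1$ and $\Lambda\ge1$,*

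$$\sigma_k(\Gamma)\le\frac C{\sqrt\tau}\left[\frac1k\sum_{j\le k}\bar s_j\exp\Big(-\frac{\gamma_0k}{j\Lambda}\Big)+\sum_{k<j\le k\Lambda}\frac{s_j}j+e^{-\Lambda}\right]. \tag{12}$$

*Proof.* Write $V=V'\oplus V''$, where $V'$ collects the simple ideals of rank at least four. Accordingly $\Gamma=\Gamma'\oplus\Gamma''$. The hypotheses pass to both components.

By Property 2.1(b), $V'$ embeds unitally, as block diagonal matrices, in an algebra of complex Hermitian matrices. The embedding preserves eigenvalues and at most doubles their multiplicities. By Lemma 3.1 it commutes with $G_0$. Lemmas 3.2 and 3.3, with $t=e^{-\Lambda}$, give

$$\sigma_k(\Gamma')\le C\tau^{-1/2}(S_k^\gamma+e^{-\Lambda})$$

for an absolute $\gamma\in(0,1]$.

Each simple ideal $V_l$ of $V''$ has rank at most three. Lemma 3.1 and (10) therefore give

$$\|\Gamma_l\|_\infty\le C\tau^{-1/2}\max\{\|x_l-x_l'\|_\infty,\|y_l-y'_l\|_\infty\}.$$

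The maximum exceeds $s_j$ for at most $2(j-1)$ ideals, which carry at most $6(j-1)$ eigenvalues. Hence $\sigma_k(\Gamma'')\le C\tau^{-1/2}s_{\lceil k/6\rceil}$.

Finally, $\sigma_k(\Gamma)\le\max\{\sigma_{\lceil k/2\rceil}(\Gamma'),\sigma_{\lceil k/2\rceil}(\Gamma'')\}$. Lemma 2.1(a) now yields (12). $\square$

**Theorem 3.2.** *There are absolute constants $c,\gamma_1>0$ with the following property. Let $\tau\in(0,4)$, $k\ge1$, and let $s$ be nonincreasing and nonnegative with $s_1\le1$. Then there are real symmetric contractions $x,x',y$ of some order such that $\sigma(x-x')\le s$ and*

$$\sigma_k\big(\nabla_x\psi_\tau(x,y)-\nabla_x\psi_\tau(x',y)\big)\ge\frac c{\sqrt\tau}\min\{M_k^{\gamma_1}(s),\tau\}.$$

*Proof.* Take $\gamma_1=24\cdot1920$. We may assume $M_k^{\gamma_1}(s)>0$. For an absolute constant $c_0\le e^{-50}$, to be fixed at the end, put

$$\epsilon=c_0\min\{M_k^{\gamma_1}(s),\tau\},\qquad\Lambda=\log(1/\epsilon),\qquad\ell=\Lambda/24 .$$

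Then $\ell\ge2$ and $\epsilon\le\alpha^2$. The definition of $M_k^{\gamma_1}$ gives

$$H_k^{\gamma_1,\Lambda}(s)+T_k^\Lambda(s)\ge(c_0^{-1}-1)\epsilon>7681\,\epsilon. \tag{13}$$

Use the matrices $W_n$ of Lemma 2.5 with this $\ell$ and with $\eta=(1-\alpha)/(1+\alpha)$. We shall find a direct sum $W$ of such matrices, and a real matrix $X$ with the same block diagonal pattern, satisfying

$$\sigma(X)\le s,\qquad\|X\|_\infty\le\epsilon e^\ell,\qquad\sigma_k(W\odot X)\ge c_1\epsilon, \tag{14}$$

where $c_1=e^{-24\pi^2}/8$.

*Case 1: $T_k^\Lambda(s)\ge\epsilon$.* Let $n=\lfloor\Lambda\rfloor$ and $p_i=\min\{s_{ki},\epsilon\}$. Grouping the indices $ki<j\le k(i+1)$ shows that $\sum_{i\le n}s_{ki}/i\ge\epsilon$. It follows that $\sum_{i\le n}p_i/i\ge\epsilon$, since either $p_1=\epsilon$ or no term is truncated.

Let $X_0$ have the singular vectors of $W_n$ and the singular values $p_1,\dots,p_n$. Testing on vectors of ones and using Lemma 2.5, we get

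$$\|W_n\odot X_0\|_\infty\ge\frac{\operatorname{tr}(W_n^{\mathsf T}X_0)}{n+1}=\frac1{n+1}\sum_{i\le n}\sigma_i(W_n)p_i\ge c_1\epsilon .$$

Take $k$ copies of $W_n$ and of $X_0$. Then $\sigma_j(X)\le s_{k\lceil j/k\rceil}\le s_j$, and (14) holds.

*Case 2: $T_k^\Lambda(s)<\epsilon$.* For $j\le k$ put

$$p_j=\min\{s_j,\epsilon e^\ell\},\qquad n_j=\Big\lfloor\frac\ell{20}\log\Big(1+\frac{p_j}{\epsilon\ell}\Big)\Big\rfloor .$$

For each $j$ with $n_j\ge1$, take the block $W_{n_j}$, and let all entries of the corresponding block of $X$ equal $p_j/(n_j+1)$. This block has rank one and norm at most $p_j$, so the first two conditions in (14) hold.

The inequality $\nu e^{10\nu}\le(e^{20\nu}-1)/20$, with $\nu=n_j/\ell$, gives $n_je^{\pi^2n_j/\ell}\le p_j/(20\epsilon)$. By Lemma 2.5, the corresponding block of $W\odot X$ has $n_j$ singular values of size at least $\epsilon$. It remains to show that $\sum_{j\le k}n_j\ge k$.

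Suppose not. Then $\sum_{j\le k}\log(1+p_j/(\epsilon\ell))\le40k/\ell$. Put $q_j=s_j/(\epsilon\ell)$. If $p_j\ne s_j$, then $\log(1+p_j/(\epsilon\ell))\ge\ell/2$, while $s_j\le1$ gives $\log(1+q_j)\le24\ell$. Hence

$$\sum_{j\le k}\log(1+q_j)\le K:=\frac{1920k}{\ell}=\frac{\gamma_1k}{\Lambda}.$$

In particular $\prod_{j\le k}\max\{q_j,1\}\le e^K$. So $\bar q_je^{-K/j}$ is at most the geometric mean of the numbers $\min\{q_i,1\}$, $i\le j$. Carleman's inequality gives

$$\sum_{j\le k}\bar q_je^{-K/j}\le e\sum_{j\le k}\min\{q_j,1\}\le\frac{eK}{\log2}\le4K .$$

Thus $H_k^{\gamma_1,\Lambda}(s)\le7680\,\epsilon$, contrary to (13). This proves (14) in Case 2.

*Construction of the points.* In each block $W_n$, assign $\zeta=\frac12e^{-i\ell/n}$ to row $i$ and $\zeta=\frac12e^{-(j-1/2)\ell/n}$ to column $j$. Let $I_1$ index all the rows and $I_2$ all the columns. Take $x,y$ from Lemma 3.4 and put $x'=x+h$, where

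$$h=\frac12\begin{pmatrix}(XX^{\mathsf T})^{1/2}&X\\X^{\mathsf T}&(X^{\mathsf T}X)^{1/2}\end{pmatrix}.$$

The singular value decomposition of $X$ shows that $\sigma(h)=\sigma(X)\le s$. Since $\epsilon/\alpha\le\sqrt\epsilon=e^{-12\ell}$, we have $\|h\|_\infty\le\alpha e^{-11\ell}$. Therefore $x,x',y$ are contractions and Lemma 3.4 applies.

The $I_1\times I_2$ block of $G_0(x',y)-G_0(x,y)$ is

$$\frac{(1+\alpha)^3}{4\alpha}\,W\odot X+E,\qquad\|E\|_\infty\le Ce^{6\ell}\frac{\epsilon^2}{\alpha^2}\le Ce^{-6\ell}\frac\epsilon\alpha .$$

Choose $c_0$ so small that $Ce^{-6\ell}\le c_1/8$. By (14), the $k$th singular value of this block, and hence of the whole increment, is at least $c_1\epsilon/(8\alpha)$. $\square$

The two theorems prove (2). We first record the limiting case that contains the result of [5].

**Corollary 3.1.** *For every $V$, every $\tau\in(0,4)$ and all $x,y,x',y'\in V$,*

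$$\sigma_k(\Gamma)\le\frac C{\sqrt\tau}\sum_j\frac{\sigma_j(x-x')+\sigma_j(y-y')}{j+k}\qquad(k\ge1).$$

*In particular, $\nabla\psi_\tau$ is globally Lipschitz continuous with constant $C\tau^{-1/2}$.*

*Proof.* Both sides are positively homogeneous of degree one, so we may assume that the points lie in the unit ball. Take $s=\sigma(x-x')+\sigma(y-y')$, let $\Lambda\to\infty$ in (12), and apply Carleman's inequality. The second assertion follows because the matrix $[1/(j+k)]$ has norm at most $\pi$ on $\ell_2$, by Hilbert's inequality [8]. $\square$

On the second-order cone the trace inner product is twice the one used in [5]. This rescaling changes neither the gradient of (1) nor its Lipschitz constant.

The next two consequences use finite $\Lambda$.

**Corollary 3.2.** *Let $x,y,x',y'$ lie in the unit ball, and let $x-x'$ and $y-y'$ have rank at most $m$, where $m\ge1$. Then*

$$\sigma_k(\Gamma)\le C\tau^{-1/2}\exp\big(-\gamma_0\sqrt{k/m}\big)\qquad(k\ge m). \tag{15}$$

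*Let $N_\tau(m,\epsilon)$ be the supremum, over all $V$ and all such points, of the number of eigenvalues of $\Gamma$ with modulus greater than $\epsilon$. There is an absolute $c_2>0$ such that, for $0<\epsilon\le c_2\sqrt\tau$,*

$$c\,m\log^2(1/\epsilon)\le N_\tau(m,\epsilon)\le C\,m\log^2(1/\epsilon).$$

*Proof.* Apply (12) with $s_j=2$ for $j\le m$, $s_j=0$ for $j>m$, and $\Lambda=\sqrt{k/m}$. This gives (15). For small $c_2$ the prefactor in (15) is at most $1/\epsilon$, which gives the upper bound on $N_\tau$.

For the lower bound, let $s$ consist of $m$ ones followed by zeros, and let $k=\kappa m$ with $\kappa$ a positive integer. The terms $m/2\le j\le m$ give

$$H_k^{\gamma_1,\Lambda}(s)\ge(2\kappa)^{-1}e^{-2\gamma_1\kappa/\Lambda}.$$

Use this when $\Lambda\ge\sqrt\kappa$, and use the term $e^{-\Lambda}$ otherwise. We obtain $M_k^{\gamma_1}(s)\ge e^{-C\sqrt\kappa}$. Theorem 3.2 then provides an increment with $\sigma_k(\Gamma)\ge c\min\{e^{-C\sqrt\kappa},\sqrt\tau\}$.

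Take $\kappa=\lfloor c_3\log^2(1/\epsilon)\rfloor$, with $c_3$ so small that $e^{-C\sqrt\kappa}\ge\sqrt\epsilon$. For sufficiently small $c_2$, we have $\kappa\ge1$ and $\sigma_k(\Gamma)>\epsilon$. $\square$

**Corollary 3.3.** *Let $\Omega_\tau(\delta)$ be the supremum of $\|\Gamma\|_\infty$ over all $V$ and all points of the unit ball with $\|x-x'\|_\infty\le\delta$ and $\|y-y'\|_\infty\le\delta$. For $0<\delta\le1$,*

$$\Omega_\tau(\delta)\le C\tau^{-1/2}\,\delta\log\big(2+\log(1/\delta)\big).$$

*If also $\delta\le\tau^2$, the reverse inequality holds with $c$ in place of $C$.*

*Proof.* We have $\Omega_\tau(\delta)=\omega_1(\tau,s)$ for the constant sequence $s_j=\delta$. Put $\chi=\delta\log(2+\log(1/\delta))$ and note that $\chi\le C\sqrt\delta$. The upper bound is (12) with $\Lambda=1+\log(1/\delta)$.

For the lower bound, consider any $\Lambda\ge1$. If $\Lambda\le\frac12\log(1/\delta)$, then $e^{-\Lambda}\ge\sqrt\delta\ge c\chi$. Otherwise,

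$$H_1^{\gamma_1,\Lambda}(s)+T_1^\Lambda(s)\ge e^{-\gamma_1}\delta\sum_{j\le\Lambda}\frac1j\ge c\chi .$$

Thus $M_1^{\gamma_1}(s)\ge c\chi$. Since also $\tau\ge\sqrt\delta\ge c\chi$, Theorem 3.2 completes the proof. $\square$
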